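# THE EXACT CONVERGENCE RATE IN REGULARIZED STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study the minimization of an expected Lipschitz loss over a class of Lipschitz maps from $\mathbb R^k$ to $\mathbb R^m$. Assuming a moment of order $\beta\ge3$, Gordienko and Gryazin bounded the error of Tikhonov's regularization by a rate governed by the dimension $k+m$. For every $\beta>1$ we obtain two results:

1. The exact worst-case rate is governed by the dimension $D=\max\{k,\ m+\min(k,m)\}$.
2. A penalty that also involves one value of the map gives the rate of dimension $k$ for the sample size $n/m$, with no moment condition on the response.

With truncated data, both bounds hold with exponential confidence. They are matched by lower bounds for all procedures, including the logarithmic factors and the dependence on the confidence level.

*Keywords:* stochastic programming, Tikhonov's regularization, heavy tails, generic chaining, minimax rate

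*Classification:* 90C15, 62G20

## 1. PROBLEM SETTING

Let $Z=(X,Y)$ have an unknown law $\boldsymbol P$ on a product $\mathcal X\times\mathcal Y\subset\mathbb R^k\times\mathbb R^m$ of Borel sets. After a shift of coordinates, both sets contain the origin. Given a measurable loss $\mathcal L:\mathcal Y\times\mathcal Y\to[0,\infty)$, a class $F$ of maps $f:\mathcal X\to\mathcal Y$, and independent copies $Z_1,\dots,Z_n$ of $Z$, put

$$\ell_f(x,y):=\mathcal L(y,f(x)),\qquad R(f):=E\ell_f(Z),\qquad R_n(f):=\frac1n\sum_{i=1}^n\ell_f(Z_i).$$

As in [11], $R$ is assumed to be finite on $F$ and to attain its infimum $R^*$ at some $f_*\in F$. The empirical distribution is denoted by $\boldsymbol P_n$.

Gordienko and Gryazin [11] take an approximate minimizer $f_n$ of $R_n+\alpha_nV$, where

$$V(f):=L\max\{1,\|f\|_L\}$$

and $L$, $\|f\|_L$ are the Lipschitz constants of $\mathcal L$ and $f$. They assume a moment of order $\beta\ge3$, fix $0<\alpha<\frac12-\frac1\beta$, and choose $\alpha_n$ of order $n^{-1/(k+m)}+n^{-\alpha}$. Their Theorem 1 gives

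$$\mathbb P(R(f_n)-R^*>\varepsilon)\le \frac{C\alpha_n}{\varepsilon}+Cn^{-\lambda}(\log en)^{\beta/2},\qquad \lambda=\frac\beta2-\alpha\beta-1.\tag{1}$$

The proof uses the Kantorovich distance between $\boldsymbol P$ and $\boldsymbol P_n$. The estimates of this distance in [6, 7, 10] allow weaker moments, but for a general law they retain the dimension $k+m$. The same dimension occurs in the analysis of vector-valued regression in [21]. For bounded data and uniformly bounded maps, entropy methods are known to give the dimension $k$ (see, for instance, [15, 17]).

Our purpose is to find the exact rate in the setting of [11], where neither the data nor the maps are bounded. In general its dimension is neither $k$ nor $k+m$.

## 2. ASSUMPTIONS AND EXAMPLE

We write $|\cdot|$ for Euclidean norms, $\mathbf e_l$ for coordinate vectors, and $\|z\|:=|x|+|y|$ for $z=(x,y)$.

**Assumption 1.** For some $L>0$ and all $y,a,y',a'\in\mathcal Y$,
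$$|\mathcal L(y,a)-\mathcal L(y',a')|\le L(|y-y'|+|a-a'|).$$

**Assumption 2.** $\|f\|_L<\infty$ for every $f\in F$.

**Assumption 3.** $E\|Z\|^\beta\le M^\beta$ for some $\beta>1$ and $M>0$.

For $\beta\ge3$ these are the assumptions of [11]. We also use two weaker conditions.

**Assumption 1′.** The inequality of Assumption 1 holds whenever $y=y'$.

**Assumption 3′.** $E|X|^\beta\le M^\beta$ for some $\beta>1$ and $M>0$.

The penalty $V$ does not change when a constant is added to $f$. This has the following consequence. Let $\mathcal X=\mathbb R^k$, $\mathcal Y=\mathbb R^m$ and $r:=\min(k,m)$. Regard $\mathbb R^r$ as a subspace of both spaces, and let $\Pi$ be the projection of $\mathbb R^k$ onto it. Take a bounded set $U\subset\mathbb R^r\times\mathbb R^m$ and $L$-Lipschitz functions $\phi_j:U\to[0,B]$, $j=1,2,\dots$. With $\varrho=\operatorname{diam}U+B/L$, define

$$f^j(x):=j\varrho\,\mathbf e_1+\Pi x,\qquad 
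\mathcal L(y,a):=\inf_{j,\ (x',y')\in U}\big\{\phi_j(x',y')+L|y-y'|+L|a-f^j(x')|\big\}.\tag{2}$$

This loss is nonnegative and satisfies Assumption 1, and $\|f^j\|_L=1$. If $(x,y)\in U$ and $a=f^j(x)$, then the terms with an index other than $j$ are at least $B$. Hence $\ell_{f^j}=\phi_j$ on $U$.

**Example 1.** Let $d=m+r$, and let $\boldsymbol P$ be uniform on $U=[0,1]^d$. Among the 1-Lipschitz functions on $U$ with mean zero, choose a uniformly dense sequence $\{\psi_j\}$ with $\psi_1=0$. Apply (2) with $L=1$ to $\phi_j=\sqrt d+\psi_j+\frac14\|\psi_j\|_\infty$, and put $F=\{f^j\}$. Assumptions 1–3 hold for every $\beta$. Moreover, $R^*=\sqrt d$ and

$$R(f^j)-R^*=\tfrac14\|\psi_j\|_\infty,\qquad R_n(f^j)-R^*\ge-3\,(R(f^j)-R^*).$$

Put $\varepsilon=\frac12(2n)^{-1/d}$ and $\chi(z)=\min\{\varepsilon,\min_i|z-Z_i|\}$. The $\varepsilon$-neighbourhood of the sample has volume at most $\frac12$. So $\psi=\chi-\int\chi\,d\boldsymbol P$ satisfies $\|\psi\|_\infty\le\varepsilon$ and $\psi(Z_i)\le-\varepsilon/2$. By density, $\inf_FR_n\le R^*-\varepsilon/4$.

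Since $V$ is constant on $F$, every $f_n$ minimizing $R_n+\alpha_nV$ to within $\varepsilon/8$ satisfies

$$R(f_n)-R^*\ge\frac{\varepsilon}{24}\ge\frac1{70}\,n^{-1/(m+r)}.\tag{3}$$

This holds almost surely, for all $n$ and for every choice of $\alpha_n$.

## 3. REGULARIZATION

For a truncation level $T\in(0,\infty]$, our first functional is

$$G_n(f):=R_{n,T}(f)+\alpha_nV(f),\qquad R_{n,T}(f):=\frac1n\sum_{i=1}^n\ell_f\big(Z_i\mathbf 1\{\|Z_i\|\le T\}\big).$$

For $T=\infty$ it is the functional of [11]. Truncation at a level depending on the confidence is borrowed from the estimation of a mean (see [4]).

Example 1 suggests penalizing the position of $f$ as well as its slope. Let

$$\Lambda(f):=\max\{1,\|f\|_L,|f(0)|/M\},\qquad \tilde V(f):=L\Lambda(f)\log\big(e+\log\Lambda(f)\big),$$

$$\tilde G_n(f):=\tilde R_{n,T}(f)+\alpha_n\tilde V(f),\qquad \tilde R_{n,T}(f):=\frac1n\sum_{i=1}^n\ell_f(Z_i)\mathbf 1\{|X_i|\le T\}.$$

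From now on, $f_n$ and $\tilde f_n$ are any elements of $F$ such that

$$G_n(f_n)\le\inf_FG_n+\alpha_nh_n,\qquad \tilde G_n(\tilde f_n)\le\inf_F\tilde G_n+\alpha_nh_n.\tag{4}$$

The random variable $h_n\ge0$ accounts for inexact minimization.

## 4. THE CONVERGENCE RATE OF THE REGULARIZED PROCEDURES

For an integer $d\ge1$, put $\bar d:=\max(d,2)$ and $\beta_d:=\bar d/(\bar d-1)$. For $s\ge1$ define

$$w_d(s):=\begin{cases}s^{-1/\bar d},&d\ne2,\\ \sqrt{\log(es)/s},&d=2,\end{cases}\qquad
\gamma_d(s):=\begin{cases}w_d(s),&\beta>\beta_d,\\ w_d(s)(\log es)^{1/\bar d},&\beta=\beta_d,\\ s^{1/\beta-1},&\beta<\beta_d.\end{cases}$$

Set $w_d(s):=1$ for $s<1$. Observe that $\gamma_d(s)\ge s^{1/\beta-1}$ and that $\sqrt s\,\gamma_d(s)$ is nondecreasing. Finally, let

$$D:=\max\{k,\ m+\min(k,m)\},\qquad \theta:=\min\{1/2,\ 1-1/\beta\}.$$

We replace the Kantorovich metric by a weaker one. Let $\mathrm{Lip}(d,p)$ be the set of 1-Lipschitz maps $g:\mathbb R^d\to\mathbb R^p$ with $|g(0)|\le1$, and let $\mathrm{Lip}_0(d,p)$ consist of those with $g(0)=0$. Put

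$$\Phi_*:=\{(x,y)\mapsto\psi(y,g(x)):\ \psi\in\mathrm{Lip}_0(2m,1),\ g\in\mathrm{Lip}_0(k,m)\},$$

$$\zeta(\mu,\nu):=\sup_{\varphi\in\Phi_*}\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big|.$$

**Proposition 1.** Under Assumption 3, $E\zeta(\boldsymbol P,\boldsymbol P_n)\le C(k,m,\beta)\,M\gamma_D(n)$.

**Theorem 1.** There is $C=C(k,m,\beta)$ with the following property. Suppose that Assumptions 1–3 hold, that $t\ge1$, and that either

(a) $T=\infty$ and $\alpha_n\ge CM\big[\gamma_D(n)+\sqrt{t/n}+e^{t/\beta}n^{1/\beta-1}\big]$, or

(b) $t\le n$, $T=M(n/t)^{1/\beta}$ and $\alpha_n\ge CM\big[\gamma_D(n)+(t/n)^\theta\big]$.

Then, with probability at least $1-e^{-t}$,

$$R^*\le R(f_n)\le G_n(f_n)\le R^*+\alpha_n\big(2V(f_*)+h_n\big).\tag{5}$$

**Theorem 2.** There is $C=C(k,\beta)$, independent of $m$, with the following property. Suppose that Assumptions 1′, 2 and 3′ hold, $n\ge m$, $1\le t\le n$, and

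$$T=M(n/t)^{1/\beta},\qquad\alpha_n\ge CM\big[\gamma_k(n/m)+(t/n)^\theta\big].$$

Then, with probability at least $1-e^{-t}$,

$$R(\tilde f_n)-R^*\le\alpha_n\big(2\tilde V(f_*)+h_n\big).\tag{6}$$

**Remark 1.** Let $\beta\ge3$ and $\sup_nEh_n<\infty$, as in [11]. In Theorem 1(a) take $t=(\lambda+\beta/2)\log n$, $n\geq2$. Markov's inequality gives

$$\mathbb P(R(f_n)-R^*>\varepsilon)\le \frac C\varepsilon\big(w_D(n)+n^{-\alpha}\big)+n^{-\lambda-\beta/2},$$

which contains (1) up to constants. At a fixed confidence level the term $n^{-\alpha}$ is not needed, and the rate is $w_D(n)$. We have $D<k+m$ whenever $k>m$. For example, if $k=2$, $m=1$ and $\beta=3$, the rate in (1) is slower than $n^{-1/6}$, whereas (5) gives $\sqrt{\log n/n}$.

**Remark 2.** As in [11], the choice of $\alpha_n$ requires an upper bound for a moment. We do not compute the constants $C$ numerically.

In the proofs, $\sigma_1,\sigma_2,\dots$ are independent symmetric signs, and $c,C$ are positive constants that may change from line to line. We freely use the extension theorems of McShane and Kirszbraun, symmetrization, and the Sudakov–Fernique inequality (see [14] for the last two).

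For a bounded subset $S$ of a Euclidean space, let $W(S):=E\sup_{v\in S}\langle\xi,v\rangle$, where $\xi$ is standard Gaussian. Let $e_j(S)$ be the infimum of the radii for which fewer than $2^{2^j}$ balls cover $S$. We need three known facts, in which all constants are universal.

**(F1)** (Majorizing measure theorem [19].) A finite set $\mathcal T$ has, for each $j\ge0$, a partition into fewer than $2^{2^j}$ cells such that the diameters $\Delta_j(\tau)$ of the cells containing $\tau$ satisfy $\sup_\tau\sum_j2^{j/2}\Delta_j(\tau)\le CW(\mathcal T)$.

**(F2)** (Contraction principle [12, Theorems 1.1 and 3.1].) There is $a>0$ such that, if $s_j\ge0$ and $e_j(U)\le a\operatorname{diam}U+\sup_{x\in U}s_j(x)$ for all $j\ge0$ and all nonempty $U\subset S$, then $W(S)\le C\sup_{x\in S}\sum_j2^{j/2}s_j(x)$.

**(F3)** (Entropy of ellipsoids [5, 19].) If $\mathbb B$ is the unit ball of a Hilbert space and $A$ is a bounded linear map into $\mathbb R^N$, then $\sum_j2^je_j(A\mathbb B)^2\le C\|A\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

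The first lemma shows that the complexities of the two layers of $\Phi_*$ add, with no logarithmic loss. This is essential when $(k,m)=(2,1)$. The closest result we know is Maurer's chain rule [16], which involves a Gaussian average of difference quotients in place of $\kappa$. Our proof adapts van Handel's interpolation method [12] to a family of ellipsoids.

**Lemma 1.** Let $\mathcal K\subset\mathbb B$ be nonempty, closed and convex, and let $\mathcal T$ be a finite subset of a Euclidean space. Let $\kappa>0$, and let $A_\tau$, $\tau\in\mathcal T$, be linear maps into $\mathbb R^N$ such that

$$\|A_\tau\|_{HS}\le\kappa,\qquad |A_\tau\psi-A_{\tau'}\psi|\le|\tau-\tau'|\quad\text{for }\psi\in\mathcal K.$$

Then $W(\{A_\tau\psi:\tau\in\mathcal T,\psi\in\mathcal K\})\le C(\kappa+W(\mathcal T))$ with a universal $C$.

*Proof.* It suffices to bound $W(S)$ for $S=\{(A_\tau\psi,\tau):\tau\in\mathcal T,\psi\in\mathcal K\}$. For $x=(v,\tau)\in S$ and $j\ge-1$, let

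$$Q_j(x):=\min_{\psi\in\mathcal K}\big\{\kappa\|\psi\|^2+2^{j/2}|v-A_\tau\psi|\big\}\in[0,\kappa].$$

The minimum is attained by weak compactness. Denote the minimizer by $\psi_j(x)$, and put $\rho_j(x)=|v-A_\tau\psi_j(x)|$. Since $Q_j-Q_{j-1}\ge(1-2^{-1/2})2^{j/2}\rho_j$, we have

$$\sum_{j\ge0}2^{j/2}\rho_j(x)\le4\kappa.\tag{7}$$

Take a second point $x'=(v',\tau')$, and suppose without loss of generality that $Q_j(x')\le Q_j(x)$. We have $|v-A_\tau\psi_j(x')|\le\rho_j(x')+2|x-x'|$. Inserting the midpoint of $\psi_j(x)$ and $\psi_j(x')$ into the definition of $Q_j(x)$ gives

$$Q_j(x)\le\frac{Q_j(x)+Q_j(x')}2-\frac\kappa4\|\psi_j(x)-\psi_j(x')\|^2+2^{j/2}|x-x'|.$$

Consequently, for any nonempty $U\subset S$, the set $\psi_j(U)$ lies in a ball $\psi_U+\varrho\mathbb B$ with $\varrho^2=4\cdot2^{j/2}\operatorname{diam}U/\kappa$.

Let $\eta_j(\tau)=e_j(A_\tau\mathbb B)$. In each cell of the $j$th partition from (F1), choose a point $\tau^*$ that minimizes $\eta_j$. Cover $A_{\tau^*}(\psi_U+\varrho\mathbb B)\times\{\tau^*\}$ by fewer than $2^{2^j}$ balls of radius $\varrho\eta_j(\tau^*)$. There are fewer than $2^{2^{j+1}}$ centres in all. Every $x=(v,\tau)\in U$ is within $\rho_j(x)+2\Delta_j(\tau)+\varrho\eta_j(\tau)$ of one of them, and

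$$\varrho\eta_j(\tau)\le a\operatorname{diam}U+\frac{2^{j/2}\eta_j(\tau)^2}{a\kappa}.$$

Thus (F2) applies with $s_0=2\kappa+\operatorname{diam}\mathcal T$ and

$$s_{j+1}(x)=\rho_j(x)+2\Delta_j(\tau)+\frac{2^{j/2}\eta_j(\tau)^2}{a\kappa}.$$

By (7), (F1) and (F3), $\sum_j2^{j/2}s_j(x)\le C(\kappa+W(\mathcal T))$. □

**Lemma 2.** (a) If $u_1,\dots,u_N$ lie in the unit ball of $\mathbb R^d$ and $\chi_1,\dots,\chi_N\in\mathrm{Lip}_0(p,1)$, then

$$E\sup_{g\in\mathrm{Lip}(d,p)}\Big|\sum_i\sigma_i\chi_i(g(u_i))\Big|\le C(d)\,Nw_d(N/p).$$

(b) If $\|z_1\|,\dots,\|z_N\|\le1$, then $E\sup_{\varphi\in\Phi_*}|\sum_i\sigma_i\varphi(z_i)|\le C(k,m)\,Nw_D(N)$.

*Proof.* We use Fourier smoothing, as Bobkov and Ledoux [2] do for the matching problem. Let $H_d$ be the Hilbert space of real functions on $\mathbb R^d$, $2\pi$-periodic in each variable, with

$$\|\psi\|^2=\frac1{8d}\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)|\hat\psi(\nu)|^2<\infty.$$

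Put $\mathsf S_\varepsilon\psi(u)=E\psi(u+\varepsilon\xi)$. By the Cauchy–Schwarz inequality, the functional $\psi\mapsto\mathsf S_\varepsilon\psi(u)$ is represented by a vector $b_u\in H_d$ with

$$\|b_u\|^2\le\kappa_d(\varepsilon)^2:=8d\sum_{\nu\in\mathbb Z^d}\frac{e^{-\varepsilon^2|\nu|^2}}{1+|\nu|^2}.$$

This quantity increases with $d$. For $\varepsilon\le1$ it is $O(1)$, $O(\log(e/\varepsilon))$ or $O(\varepsilon^{2-d})$, according as $d=1$, $d=2$ or $d\ge3$. Hence

$$\kappa_d(s^{-1/\bar d})\le C(d)\sqrt s\,w_d(s),\qquad s\ge1.\tag{8}$$

For $g\in\mathrm{Lip}(d,p)$, let $g^\circ(u)=g(\arcsin\sin u)$, the inner map being applied to each coordinate. Then $g^\circ$ is periodic and 1-Lipschitz, and it equals $g$ on the unit ball. We have $|g^\circ|\le1+\pi\sqrt d/2$, and $|\partial_ig^\circ|\le1$ almost everywhere. By Parseval's identity, its components satisfy $\sum_{l\le p}\|g^\circ_l\|^2\le1$. The map $g_\varepsilon=\mathsf S_\varepsilon g^\circ$ is 1-Lipschitz, and $|g_\varepsilon-g^\circ|\le\varepsilon\sqrt d$.

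Consider $\mathcal T=\{(g_\varepsilon(u_i))_{i\le N}:g\in\mathrm{Lip}(d,p)\}\subset\mathbb R^{pN}$. Then

$$W(\mathcal T)\le E\Big(\sum_{l\le p}\Big\|\sum_i\xi_{il}b_{u_i}\Big\|^2\Big)^{1/2}\le\sqrt{pN}\,\kappa_d(\varepsilon).\tag{9}$$

(a) For $N<p$ the trivial bound $2N$ suffices. Otherwise take $\varepsilon=(N/p)^{-1/\bar d}$. Replacing $g$ by $g_\varepsilon$ costs at most $N\varepsilon\sqrt d$. After passing from signs to Gaussian variables, the Sudakov–Fernique inequality bounds what remains by $\sqrt{2\pi}\,W(\mathcal T)$. Now use (8) and (9).

(b) If $k\le m$, then $D=k+m$ and $\Phi_*\subset\mathrm{Lip}_0(D,1)$, so (a) applies.

Let $k>m$, so that $D=\max(k,2m)$, and take $\varepsilon=N^{-1/D}$. Replacing $\psi(y_i,g(x_i))$ by $\psi_\varepsilon(y_i,g_\varepsilon(x_i))$ changes the sum by at most $2N\varepsilon\sqrt D$. Form $\mathcal T$ with $d=k$, $p=m$ and $u_i=x_i$. Let $\mathcal K$ be the set of 1-Lipschitz functions in the unit ball of $H_{2m}$, and define

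$$A_\tau\psi:=\big(\mathsf S_\varepsilon\psi(y_i,\tau_i)\big)_{i\le N},\qquad\psi\in H_{2m}.$$

Lemma 1 applies to every finite subset of $\mathcal T$, with $\kappa=\sqrt N\kappa_{2m}(\varepsilon)$. The smoothed class is symmetric. By (8) and (9), its Gaussian average, and hence its average over signs, is at most $C\sqrt N\kappa_D(\varepsilon)\le CNw_D(N)$. □

Unbounded data are handled by the decomposition into dyadic shells used in [10].

**Lemma 3.** Let $Z,Z_1,Z_2,\dots$ be i.i.d. elements of a measurable space. Let $\Phi$ be a class of measurable functions, each a pointwise limit of a sequence from a fixed countable subclass. Suppose that $|\varphi|\le b$ for $\varphi\in\Phi$, that $Eb(Z)^\beta\le2$, and that

$$E\sup_\Phi\Big|\sum_{i\le N}\sigma_i\varphi(z_i)\Big|\le C_0\varrho Nw_d(N/p)\quad\text{whenever }\varrho\ge1\text{ and }\max_ib(z_i)\le\varrho.\tag{10}$$

Then, for $n\ge p$ and some $C=C(C_0,d,\beta)$,

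$$E\sup_\Phi\Big|\sum_{i\le n}\sigma_i\varphi(Z_i)\Big|\le Cn\gamma_d(n/p).\tag{11}$$

Moreover, put $\delta_n(B):=\sup_\Phi|E\varphi(Z)-\frac1n\sum_i\varphi(Z_i)\mathbf 1\{b(Z_i)\le B\}|$. For $0<B<\infty$ and $t\ge1$, with probability at least $1-e^{-t}$,

$$\delta_n(B)\le C\Big[\gamma_d(n/p)+\sqrt{B^{(2-\beta)_+}\,t/n}+Bt/n+B^{1-\beta}\Big].\tag{12}$$

*Proof.* Let $p_0=\mathbb P(b(Z)\le1)$ and $p_j=\mathbb P(2^{j-1}<b(Z)\le2^j)$ for $j\ge1$. Then $\sum_j2^{j\beta}p_j\le C$. The function $\omega(s)=sw_d(s)$ is increasing and concave on $[0,\infty)$, and $\omega(s)\le s$. Put $s=n/p$. Apply (10) in each shell, and then Jensen's inequality. This bounds the left side of (11) by $C_0p\sum_j2^j\omega(sp_j)$, so we must show that the last sum is at most $Cs\gamma_d(s)$.

Let $J=\lfloor\beta^{-1}\log_2s\rfloor$. The terms with $j>J$ contribute at most $s\sum_{j>J}2^jp_j\le Cs^{1/\beta}\le Cs\gamma_d(s)$. For $j\le J$, note that $\omega(sp_j)\le\omega(s)p_j^{1/\beta_d}$, and distinguish three cases.

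- If $\beta>\beta_d$, then $\sum_j2^jp_j^{1/\beta_d}\le C\sum_j2^{j(1-\beta/\beta_d)}\le C$.
- If $\beta=\beta_d$, Hölder's inequality gives $\sum_{j\le J}2^jp_j^{1/\beta}\le C(J+1)^{1/\bar d}$.
- If $\beta<\beta_d$, the bound $sp_j\le C2^{\beta(J-j)}$ gives
$$\sum_{j\le J}2^j\omega(sp_j)\le C2^J\sum_{l\ge0}2^{-l(1-\beta/\beta_d)}\sqrt{l+1}\le Cs^{1/\beta}.$$

This proves (11).

The functions $\varphi\mathbf 1\{b\le B\}$ are bounded by $B$ and have second moments at most $v=2B^{(2-\beta)_+}$. Let $\Delta$ be the supremum of the absolute differences between their empirical and true means. Talagrand's inequality, in Bousquet's form [3], gives $\Delta\le C(E\Delta+\sqrt{vt/n}+Bt/n)$ with probability at least $1-e^{-t}$. Deleting terms does not increase an average over signs, so symmetrization and (11) give $E\Delta\le C\gamma_d(n/p)$. Truncation changes each mean by at most $2B^{1-\beta}$, and (12) follows. □

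*Proof of Proposition 1 and Theorem 1.* The class $\Phi_*$ is invariant under $\varphi\mapsto\varphi(\varrho\,\cdot)/\varrho$ and is separable for locally uniform convergence. By Lemma 2(b), Lemma 3 applies to $\Phi=\Phi_*/M$ with $b(z)=\|z\|/M$, $d=D$ and $p=1$. Symmetrization and (11) prove Proposition 1.

Fix $f\in F$, and extend $f$ and $\mathcal L$ to the whole spaces with the same Lipschitz constants. With $s=\max\{1,\|f\|_L\}$, put

$$g=\frac{f-f(0)}s,\qquad \psi(y,a)=\frac{\mathcal L(y,f(0)+sa)-\mathcal L(0,f(0))}{\sqrt2\,Ls}.$$

Then $g\in\mathrm{Lip}_0(k,m)$, $\psi\in\mathrm{Lip}_0(2m,1)$ and $\ell_f(z)-\ell_f(0)=\sqrt2\,V(f)\psi(y,g(x))$. Therefore

$$|R(f)-R_{n,T}(f)|\le\sqrt2\,M\delta_n(T/M)\,V(f),\qquad f\in F.$$

On the event $\{\sqrt2M\delta_n(T/M)\le\alpha_n\}$ we thus have $R\le G_n\le R+2\alpha_nV$ on $F$. As in [11], comparison with $f_*$ in (4) gives (5). It remains to estimate the probability of this event.

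In case (b), take $B=(n/t)^{1/\beta}$ in (12). Each of the last three terms in the brackets is then at most $(t/n)^\theta$, as required.

In case (a), take $B=n^{1/\beta}$. With probability at least $1-\frac12e^{-t}$,

$$\delta_n(B)\le C\big[\gamma_D(n)+\sqrt{t/n}+tn^{1/\beta-1}\big].$$

Also, $\delta_n(\infty)\le\delta_n(B)+\frac1n\sum_i\eta_i$, where $\eta_i=b(Z_i)\mathbf 1\{b(Z_i)>B\}$. The number $\nu$ of nonzero terms among $\eta_2,\dots,\eta_n$ is binomial with mean at most 1. Hölder's inequality and independence give

$$E\Big(\sum_i\eta_i\Big)^\beta\le nE\eta_1^\beta\,E(1+\nu)^{\beta-1}\le Cn.$$

Hence $\frac1n\sum_i\eta_i\le Ce^{t/\beta}n^{1/\beta-1}$ with probability at least $1-\frac12e^{-t}$. Since $t\le\beta e^{t/\beta}$, the proof is complete. □

*Proof of Theorem 2.* For $j\ge0$, consider the class

$$\Phi_j=\Big\{(x,y)\mapsto\frac{\ell_f(x,y)-\mathcal L(y,0)}{2^{j+1}LM}:\ f\in F,\ \Lambda(f)\le2^j\Big\}.$$

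It has the envelope $b(z)=\max\{1,|x|/M\}$, and $Eb(Z)^\beta\le2$. The countability condition of Lemma 3 follows from the Arzelà–Ascoli theorem.

Let $b(z_i)\le\varrho$ for $i\le N$. Extend $f$ and each $\mathcal L(y_i,\cdot)$ with the same Lipschitz constants. With $A=2^j\varrho M$, put

$$u_i=\frac{x_i}{\varrho M},\qquad g(u)=\frac{f(\varrho Mu)}A,\qquad\chi_i(a)=\frac{\mathcal L(y_i,Aa)-\mathcal L(y_i,0)}{LA}.$$

The corresponding member of $\Phi_j$ equals $\frac\varrho2\chi_i(g(u_i))$ at $z_i$. By Lemma 2(a), condition (10) holds with $d=k$, $p=m$ and $C_0=C(k)$.

Apply (12) to each $\Phi_j$, with $B=(n/t)^{1/\beta}\ge1$ and with $t+2\log(j+2)$ in place of $t$. With probability at least $1-e^{-t}$, the deviation for $\Phi_j$ is at most

$$C\log(e+j)\big[\gamma_k(n/m)+(t/n)^\theta\big]$$

for all $j$ simultaneously. For each $f$, use the smallest $j$ with $\Lambda(f)\le2^j$. We obtain

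$$|R(f)-\tilde R_{n,T}(f)-c_n|\le\alpha_n\tilde V(f),\qquad f\in F,$$

where $c_n=E\mathcal L(Y,0)-\frac1n\sum_i\mathcal L(Y_i,0)\mathbf 1\{|X_i|\le T\}$. This number does not depend on $f$, and it is finite because $E\mathcal L(Y,0)\le R^*+LE|f_*(X)|$. Thus $R\le\tilde G_n+c_n\le R+2\alpha_n\tilde V$, and (4) gives (6). □

**Example 2.** (*Example 1 revisited.*) In that problem $\tilde V(f_*)$ is a fixed number. For $k=1$ and bounded $h_n$, Theorem 2 gives the rate $n^{-1/2}$ at each fixed confidence level, for every $m$. By (3), no choice of $\alpha_n$ with the penalty $V$ improves on $n^{-1/(m+1)}$.

## 5. LOWER BOUNDS FOR THE CONVERGENCE RATE

In this section $\mathcal X=\mathbb R^k$ and $\mathcal Y=\mathbb R^m$. A *procedure* is any measurable, possibly randomized, rule that selects $\hat f\in F$ from the sample. It may use $\mathcal L$, $F$, $M$, $\beta$ and $t$.

**Theorem 3.** Let $\beta>1$, $L,M>0$ and $4\le t\le n$. In each of the two cases below, there exist a loss satisfying Assumption 1 and a finite class $F$ of 1-Lipschitz maps such that, for every procedure, some law obeying Assumption 3 gives

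$$\mathbb P\big(R(\hat f)-R^*\ge cLM\varepsilon_n\big)>e^{-t}.$$

(a) $\varepsilon_n=\gamma_D(n)+(t/n)^\theta$, with $c=c(k,m,\beta)>0$.

(b) $n\ge m$ and $\varepsilon_n=\gamma_k(n/m)+(t/n)^\theta$. Here, in addition, $f(0)=0$ for all $f\in F$. The constant is $c=c(k,\beta)>0$ if $k\ne2$, and $c=c(m,\beta)>0$ if $k=2$.

**Remark 3.** We have $V\equiv L$ in (a) and $\tilde V\equiv L$ in (b). So Theorems 1(b) and 2 are optimal in $n$ and $t$ for all $k$, $m$ and $\beta$. Theorem 1(a) is optimal at each fixed confidence level with $t\ge4$. Theorem 2 is also optimal in $m$ when $k\ne2$. We do not prove optimality in $m$ for $k=2$. The problems in Theorem 3 depend on $n$, and in (a) the value $|f_*(0)|$ may grow with $n$. This is why (a) does not contradict Theorem 2.

We first construct suitable supports. Given a list $u_1,\dots,u_N$, let $N_u$ be the multiplicity of $u$ in it. For $u\ne0$, let $\lambda_u$ be half the distance from $u$ to the nearest other point of $\{0,u_1,\dots,u_N\}$. Put $\lambda_0=0$.

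**Lemma 4.** For all $d,N\ge1$ there are $u_1,\dots,u_N\in[0,\infty)^d$ with $\sum_i|u_i|^\beta\le N$ and

$$E\sup_{g\in\mathrm{Lip}_0(d,1)}\sum_i\sigma_ig(u_i)\ge cN\gamma_d(N),\qquad c=c(d,\beta).\tag{13}$$

If $d\ne2$, they also satisfy the following inequality, where the sum is over distinct points:

$$\sum_u\lambda_u\sqrt{N_u}\ge cN\gamma_d(N).\tag{14}$$

*Proof.* Any assignment $g(u)=\pm\lambda_u$, with $g(0)=0$, is 1-Lipschitz. So (14) implies (13) by Khintchine's inequality. If $\beta<\beta_d$, take one point of norm $N^{1/\beta}$ and place the others at the origin. This gives (14) for every $d$.

If $\beta>\beta_d$, let $J=0$ and $n_0=N$. If $\beta=\beta_d$, let

$$J=\Big\lfloor\frac{\log_4N}{4\beta}\Big\rfloor,\qquad n_j=\Big\lfloor\frac{4^{-j\beta}N}{J+1}\Big\rfloor,\quad0\le j\le J.$$

The last fraction is at least $\sqrt N$, because $4^{J\beta}\le N^{1/4}$ and $J+1\le4^J$. In both cases,

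$$\sum_j4^{j\beta}n_j\le N,\qquad\sum_j4^jn_jw_d(n_j)\ge c(J+1)^{1/\bar d}Nw_d(N)\ge cN\gamma_d(N).\tag{15}$$

We place $n_j$ points in the cube $4^j[1,2]^d$ and the remaining points at the origin. The $j$th cube is at distance at least $4^j/2$ from the other cubes and from the origin.

For $d=1$, let the $n_j$ points coincide, so that $\lambda_u\ge4^{j-1}$. For $d\ge3$, take distinct nodes of a grid of mesh $4^j/\lceil n_j^{1/d}\rceil$, so that $\lambda_u\ge4^{j-1}n_j^{-1/d}$. In both cases (15) gives (14).

For $d=2$ we use the theorem of Ajtai, Komlós and Tusnády [1]: the optimal matching of two independent uniform samples of size $n_j$ in a unit square has expected length at least $c\sqrt{n_j\log en_j}$. By Kantorovich duality and symmetrization, the $j$th square contains $n_j$ points for which $E\sup_g\sum_i\sigma_ig(u_i)\ge c4^jn_jw_2(n_j)$. Here $g$ ranges over the 1-Lipschitz functions on that square bounded by $2\cdot4^j$. Any such functions on the different squares, together with the value 0 at the origin, form a 5-Lipschitz function. Thus (15) gives (13).

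Dividing all points by $2\sqrt d$ secures the moment bound. □

The next lemma is a version, in probability, of a known comparison of sign averages at two sample sizes (see [18] for the absolute loss).

**Lemma 5.** Let $F$ be finite, and let points $z_i^\pm$, $i\le N$, satisfy $\ell_f(z_i^\pm)=B_i\mp g_i(f)$, where the set $\{g(f):f\in F\}\subset\mathbb R^N$ is symmetric. For $A\subset\{1,\dots,N\}$ put $S_A(\sigma)=\max_f\sum_{i\in A}\sigma_ig_i(f)$, and write $S=S_{\{1,\dots,N\}}$. Let $I$ be the set of values of $n$ independent uniform indices, independent of $\sigma$. Suppose that

$$\mu:=ES(\sigma)>0,\qquad ES_I(\sigma)\le\mu/128.$$

Then, for every procedure, one of the laws $\boldsymbol P_\sigma=\frac1N\sum_i\delta_{z_i^{\sigma_i}}$ gives $\mathbb P(R(\hat f)-R^*\ge\mu/(4N))\ge1/32$.

*Proof.* Choose $\sigma$ at random and generate the sample from the $n$ indices. Obtain $\sigma'$ by reversing the signs outside $I$. This changes neither the sample nor the joint law of indices and signs. Let $\mathcal E$ and $\mathcal E'$ be the excess risks of $\hat f$ under $\boldsymbol P_\sigma$ and $\boldsymbol P_{\sigma'}$. They have the same law. Since $S$ is a seminorm,

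$$N(\mathcal E+\mathcal E')=S(\sigma)+S(\sigma')-2\sum_{i\in I}\sigma_ig_i(\hat f)\ge2S_{I^c}(\sigma)-2S_I(\sigma)\ge2S(\sigma)-4S_I(\sigma).$$

Every seminorm satisfies $ES(\sigma)^2\le2(ES(\sigma))^2$ [13]. The Paley–Zygmund inequality therefore gives $\mathbb P(S(\sigma)\ge\mu/2)\ge1/8$. Markov's inequality gives $\mathbb P(S_I(\sigma)>\mu/8)\le1/16$. So $\max(\mathcal E,\mathcal E')\ge\mu/(4N)$ with probability at least $1/16$. Hence $\mathbb P(\mathcal E\ge\mu/(4N))\ge1/32$, and the same holds conditionally on some value of $\sigma$. □

*Proof of Theorem 3.* It suffices to treat the two summands of $\varepsilon_n$ separately and to keep the problem that corresponds to the larger one. By dilating both spaces and multiplying the loss by a constant, it also suffices to construct problems with $L=4$ and $M=2$. Note that $1/32>e^{-t}$.

*Step 1: the term $(t/n)^\theta$.* We use the two-point argument familiar from the estimation of a mean [8]. Let $\mathcal L(y,a)=|y-a|$ and $F=\{x\mapsto\pm x_1\mathbf e_1\}$. Take $(p,\eta)=(1,\sqrt{t/(8n)})$ if $\beta\ge2$, and $(p,\eta)=(t/(2n),1/2)$ otherwise. Put $u=\frac12p^{-1/\beta}$.

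The law $\boldsymbol P_\pm$ gives mass $1-p$ to the origin, mass $p(1\pm\eta)/2$ to $(u\mathbf e_1,u\mathbf e_1)$, and mass $p(1\mp\eta)/2$ to $(u\mathbf e_1,-u\mathbf e_1)$. Then $E\|Z\|^\beta=1$, and the wrong element of $F$ has excess risk $p^{1-1/\beta}\eta\ge\frac14(t/n)^\theta$.

The Kullback–Leibler divergence between the two sample laws is $np\eta\log\frac{1+\eta}{1-\eta}\le4np\eta^2=t/2$. By the Bretagnolle–Huber inequality [20, Theorem 2.2], one of the two error probabilities is at least $\frac14e^{-t/2}>e^{-t}$.

*Step 2: the terms $\gamma_k(n)$ and $\gamma_{m+r}(n)$.* Let $d\in\{k,m+r\}$, and take the points of Lemma 4 with $N=Kn$, for an integer $K$ to be chosen. Let $\Gamma\subset\mathrm{Lip}_0(d,1)$ be a finite symmetric family containing a maximizer in (13) for each $\sigma$. We realize the vectors $(g(u_i))_{i\le N}$, $g\in\Gamma$, in Lemma 5 as follows.

- For $d=k$, take $\mathcal L(y,a)=|y-a|$, $F=\{g\mathbf e_1:g\in\Gamma\}$ and $z_i^\pm=(u_i,\pm|u_i|\mathbf e_1)$. The loss at $z_i^\pm$ is $|u_i|\mp g(u_i)$.
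- For $d=m+r$, take $z_i^\pm=\pm u_i$ and $B=\max_i|u_i|$. Apply (2) on $U=\{\pm u_i\}$ to the functions $B-g(u_+)+g(u_-)$, $g\in\Gamma$, where $u_\pm$ are the coordinatewise positive and negative parts of $u$. These functions are 2-Lipschitz with values in $[0,2B]$. The loss at $z_i^\pm$ is $B\mp g(u_i)$.

By (13), $\mu\ge cN\gamma_d(N)\ge c\sqrt K\,n\gamma_d(n)$. Now apply Lemma 2(a) and (11) to $\mathrm{Lip}_0(d,1)$ and the law $\frac1N\sum_i\delta_{u_i}$. Deleting repeated indices does not increase the average over signs, so $ES_I(\sigma)\le Cn\gamma_d(n)$, with $C$ independent of $K$. For a large enough $K=K(d,\beta)$, Lemma 5 gives the lower bound $c\gamma_d(n)$.

Since $D\in\{k,m+r\}$, this proves (a). It also proves (b) for $k=2$, because $\gamma_2(n)\ge m^{-1/2}\gamma_2(n/m)$.

*Step 3: the term $\gamma_k(n/m)$ for $k\ne2$.* As in Feldman's construction [9], we use exponentially many separated decisions. By a comparison of volumes, the unit ball of $\mathbb R^m$ contains points $a_v$, $v\in\{\pm1\}^m$, at mutual distances at least $1/2$. Take the points of Lemma 4 with $d=k$ and $N=\lceil2^{15}n/m\rceil$, and let $B=\max_u\lambda_u$. Define

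$$\mathcal L(s\varrho\mathbf e_l,\varrho a_v):=B-s\varrho v_l,\qquad s=\pm1,\quad l\le m,\quad0\le\varrho\le B.$$

To check Assumption 1, compare two arguments with $\varrho\ge\varrho'$. If $(s,l,v)=(s',l',v')$, the values differ by $\varrho-\varrho'=|y-y'|$. Otherwise they differ by at most $2\varrho$. In that case $|y-y'|\ge\varrho$ if $(s,l)\ne(s',l')$, while for $v\ne v'$,

$$|y-y'|+|a-a'|\ge(\varrho-\varrho')+\varrho|a_v-a_{v'}|-(\varrho-\varrho')\ge\varrho/2.$$

So $\mathcal L$ is well defined and extends to a nonnegative loss with $L=4$.

For each assignment $u\mapsto v(u)\in\{\pm1\}^m$, put $f(u)=\lambda_ua_{v(u)}$ and $f(0)=0$. This map is 1-Lipschitz, because $\lambda_u+\lambda_{u'}\le|u-u'|$ for $u\ne u'$. Let $F$ consist of one Kirszbraun extension of each such map.

Apply Lemma 5 to the $Nm$ pairs $z_{il}^\pm=(u_i,\pm\lambda_{u_i}\mathbf e_l)$, for which $g_{il}(f)=\lambda_{u_i}v_l(u_i)$. Here

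$$S(\sigma)=\sum_{u,l}\lambda_u\Big|\sum_{i:\,u_i=u}\sigma_{il}\Big|.$$

By [13] and the Cauchy–Schwarz inequality, respectively,

$$\mu\ge m\sum_u\lambda_u\sqrt{N_u/2},\qquad ES_I(\sigma)\le m\sum_u\lambda_u\sqrt{\frac{nN_u}{Nm}}\le\frac\mu{128}.$$

By (14), the resulting lower bound is $\mu/(4Nm)\ge c\gamma_k(N)\ge c\gamma_k(n/m)$, with $c$ independent of $m$. □
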